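# Finite Convergence of Reflection Methods with Expanding Controls: Sharp Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long the reflection method of Motzkin and Schoenberg, and its interval version ART3, can run under different control sequences. The data are $m$ one- or two-sided linear inequalities whose solution set contains a ball of radius $r$ centered within distance $\kappa r$ of the starting point. Under every repetitive control, a solution is reached within $O(m\kappa^2\log 2\kappa)$ windows, whatever the window lengths, the dimension and the size of the coefficients. For $m\ge4$ and large $\kappa$ this is optimal up to the logarithm. For fixed $m$ and $\kappa\to\infty$, the worst-case number of steps that change the iterate is, up to logarithmic factors, $\kappa^2$ under cyclic control ($m\ge3$), $\kappa^4$ under the control of ART3+ ($m\ge7$), and $\kappa^{m-1}$ under unrestricted control (one-sided inequalities, $m\ge2$). A similar window bound holds for convex inequalities with Lipschitz gradients and a Slater point.

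**Keywords.** Convex feasibility problem, reflection method, ART3, ART3+, finite convergence, expanding controls, worst-case complexity.

## 1 Introduction

The *convex feasibility problem* (CFP) asks for a point of $Q:=\cap_{i=1}^mQ_i$, where the sets $Q_i\subseteq R^n$ are closed and convex. If $Q$ has an interior point, some sequential methods solve it exactly in finitely many steps. Motzkin and Schoenberg [15] proved this for successive reflections in half-spaces, and Herman [12] proved it for ART3, a version for interval inequalities. Herman and Chen [13] replaced the cyclic control of ART3 by one that temporarily sets satisfied constraints aside. Their algorithm ART3+ was faster in experiments and has been used in radiation therapy treatment planning [7].

This success led Censor, Chen and Pajoohesh [6] to study finite convergence under *expanding controls*, in which the windows needed to visit all constraints may grow without bound. They treated the perturbed subgradient projection method of De Pierro and Iusem [9] under an extra hypothesis [6, Condition 19]. Kolobov, Reich and Zalas [14] showed that this hypothesis cannot simply be dropped, but becomes unnecessary if the perturbations are indexed by the number of corrections, as suggested by Polyak [16]. See also [2].

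These results do not say what a change of control does to the running time of the algorithms that motivated them. For reflection methods, the estimates known to us depend on the encoding length or on further geometric data of the polyhedron; see Goffin [10, 11] and Telgen [18]. We know of no earlier polynomial bound, even for cyclic control, in terms of only $m$ and the Slater ratio $\kappa$ of Condition 6 below.

We prove such bounds and determine the exact exponents of $\kappa$. In the following table, the lower bounds hold for all sufficiently large $\kappa$, and a *move* is a step that changes the iterate.

| Control | Counted | Upper bound | Worst-case lower bound |
|---|---|---|---|
| any repetitive | windows | $O(m\kappa^2\log2\kappa)$ | $c\,m\kappa^2$ for $m\ge4$ |
| cyclic (ART3) | steps | $O(m^2\kappa^2\log2\kappa)$ | $c\,m^2\kappa^2$ for $m\ge4$ |
| ART3+ | steps | $O(m^4\kappa^4\log^22\kappa)$ | $c\,\kappa^4$ for $m\ge7$ |
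| arbitrary, one-sided inequalities | moves | $(Cm\log2\kappa)^{(m-1)/2}\kappa^{m-1}$ | $c_m\kappa^{m-1}$ for $m\ge2$ |

Thus the bound on the number of windows is unaffected by their expansion, while the work inside them can increase enormously. In particular, ART3+ is polynomial in $m$ and $\kappa$, but its worst-case exponent is twice that of ART3. Theorem 14 extends the window bound to smooth convex inequalities. It gives a nonlinear method, without perturbation parameters, that converges finitely under every repetitive control.

We use three earlier ideas. The first is the observation in [15] that a reflection preserves distances to the points of its mirror. The second is the standard fact that an interior point forces finite path length; see, e.g., [3, Remark 3]. The third is the use of new walls to restart an old trajectory, as in the billiard examples of Burago and Ivanov [5].

## 2 Control sequences for sequential reflection methods

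Let $\mathcal M:=\{1,\dots,m\}$. We use the window terminology of [6].

**Definition 1** *A control is a sequence $\{i(t)\}_{t\ge0}$ in $\mathcal M$, which may depend on the iterates. Integers $\tau_0<\tau_1<\cdots$ delimit consecutive* windows *if $\{i(\tau_k),\dots,i(\tau_{k+1}-1)\}=\mathcal M$ for each $k$. A control with infinitely many windows is* repetitive. *No bound is imposed on the lengths $\tau_{k+1}-\tau_k$.*

Except in Theorem 14, the sets are
$$Q_i=\{x\in R^n\mid l_i\le\langle a_i,x\rangle\le u_i\},\qquad \|a_i\|=1,$$
with half-widths $\omega_i:=(u_i-l_i)/2$. We allow $l_i=-\infty$, in which case the constraint is *one-sided* and $\omega_i=\infty$.

**Algorithm 2 (Reflection algorithm)** *Given $x^t$, let $i=i(t)$ and $d=d(x^t,Q_i)$. If $d=0$, put $x^{t+1}=x^t$. Otherwise obtain $x^{t+1}$ by moving toward $Q_i$, parallel to $a_i$, through the distance $d+\min\{d,\omega_i\}$.*

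If $d\le\omega_i$, this is the reflection in the nearer bounding hyperplane. Otherwise it is the projection onto the middle hyperplane. In all cases $x^{t+1}\in Q_{i(t)}$.

**Example 3** ***Cyclic control.*** *The choice $i(t)=(t\bmod m)+1$ gives ART3 [12].*

**Example 4** ***The control of ART3+*** *[13]. The iteration proceeds in* phases. *A phase begins with the list $(1,\dots,m)$ and passes through it repeatedly, in order. An index is deleted when its constraint is found satisfied. The phase ends when the list is empty.*

**Example 5** ***Remotest set control.*** *Here $i(t)$ maximizes $d(x^t,Q_i)$. For one-sided constraints this is the method of [15].*

Throughout, $B(z,r)$ denotes a closed ball.

**Condition 6 (Slater condition with ratio $\kappa\ge1$)** *There are $z\in R^n$ and $r>0$ such that $B(z,r)\subseteq Q$ and $\|x^0-z\|\le\kappa r$.*

A *run* is a finite sequence $x_0,\dots,x_T$ in which each point is obtained from its predecessor by a move. The move from $x_t$ to $x_{t+1}$ has number $t$ and length $s_t$. We write $f_t$ for the signed distance to the bounding hyperplane that it crosses, with the sign chosen so that $f_t(x_t)>0$.

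## 3 Finite convergence with repetitive and unrestricted controls

Until Theorem 14 we assume Condition 6, and all runs start in $B(z,\kappa r)$. Put
$$K:=(m+1)\bigl(1+\lfloor2\kappa^2\ln(2\kappa^2)\rfloor\bigr).\tag{1}$$

**Lemma 7** *For every move and every $y\in R^n$,*
$$\|x_{t+1}-y\|^2-\|x_t-y\|^2\le2s_tf_t(y),\tag{2}$$
*with equality for reflections. A run stays in $B(z,\kappa r)$, has total length at most $\kappa^2r/2$, and satisfies*
$$\sum_{u=t}^{t'-1}s_u\le\kappa\|x_t-x_{t'}\|\qquad(t\le t').\tag{3}$$

**Proof.** Expanding the square shows that the left side of (2) equals
$$2s_tf_t(y)-s_t\bigl(2f_t(x_t)-s_t\bigr).$$
Moreover $s_t\le2f_t(x_t)$, with equality for reflections. This proves (2).

Since $f_t(z)\le-r$, the distance to $z$ decreases and
$$2r\sum_{u=t}^{t'-1}s_u\le\|x_t-z\|^2-\|x_{t'}-z\|^2.$$
The right side is at most $\kappa^2r^2$, and also at most $2\kappa r\|x_t-x_{t'}\|$. ■

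The next lemma is the source of all our upper bounds. Its point is that the remaining length of a run can occupy only a limited number of scales, because each scale has to be accounted for by one of the constraints.

**Lemma 8** *For every run, $\{0,\dots,T-1\}$ can be partitioned into at most $K$ intervals, called* stretches, *such that for each stretch $I$ some constraint is violated at all the points $x_t$, $t\in I$. If every move uses a remotest set, then $T\le K$.*

*For one-sided constraints, these conclusions hold for every run satisfying (3), even without Condition 6.*

**Proof.** Let $L_t:=\sum_{u=t}^{T-1}s_u$ for $t<T$. By (3),
$$\|x_T-x_t\|^2\ge L_t^2/\kappa^2.\tag{4}$$

*Step 1: a large violation.* Summing (2) with $y=x_t$ gives
$$\|x_T-x_t\|^2\le2\sum_{u\ge t}s_uf_u(x_t).$$
By (4), some $u\ge t$ has $f_u(x_t)\ge L_t/(2\kappa^2)$. Hence
$$\max_i d(x_t,Q_i)\ge L_t/(2\kappa^2).\tag{5}$$

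*Step 2: few scales.* Let $h_i$ be the distance from $x_T$ to the boundary of $Q_i$, and let $h_0:=r$. We claim that
$$L_t\in\bigcup_{i=0}^m\,[h_i,\,2\kappa^2h_i]\qquad(t<T).\tag{6}$$

Suppose first that $L_t\le r$ or that all constraints are one-sided. All moves from $t$ onward are then reflections, because any other move is longer than $2r$. Equality in (2), with $y=x_T$, gives
$$\|x_T-x_t\|^2=-2\sum_{u\ge t}s_uf_u(x_T).$$
By (4), some $u\ge t$ has $-f_u(x_T)\ge L_t/(2\kappa^2)$. Since $f_u(x_u)>0$, also $-f_u(x_T)\le\|x_u-x_T\|\le L_t$. If move $u$ uses constraint $i$, then $L_t\le\omega_i$, and therefore $-f_u(x_T)=h_i$. This gives (6).

In the remaining case $r<L_t\le\kappa^2r/2$, and (6) holds with $i=0$.

*Step 3: the partition.* Start the first stretch at $0$. A stretch starting at $t$ consists of all $u\in\{t,\dots,T-1\}$ with $L_t-L_u<L_t/(2\kappa^2)$. The constraint supplied by (5) stays violated throughout it.

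From the start of one stretch to the start of the next, $L$ is multiplied by at most $1-1/(2\kappa^2)$. Each interval in (6) therefore contains the starting values of at most $1+\lfloor2\kappa^2\ln(2\kappa^2)\rfloor$ stretches. So there are at most $K$ stretches.

Under remotest set control, (5) gives $s_t\ge L_t/(2\kappa^2)$, so every stretch is a singleton. ■

**Theorem 9** *Assume Condition 6. If $\tau_0<\dots<\tau_K$ delimit windows of the control, then Algorithm 2 satisfies $x^{\tau_K}\in Q$.*

**Proof.** Suppose that $x^{\tau_K}\notin Q$. Form a run from the moves made between times $\tau_0$ and $\tau_K$, followed by one further move. Each of the $K+1$ points $x^{\tau_k}$ is then the starting point of a move in this run.

By Lemma 8, two consecutive ones, $x^{\tau_k}$ and $x^{\tau_{k+1}}$, belong to the same stretch. Some constraint $i$ is thus violated at all the iterates $x^{\tau_k},\dots,x^{\tau_{k+1}}$. But a step in this window treats constraint $i$ and produces a point of $Q_i$, a contradiction. ■

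**Corollary 10** *Under Condition 6, a point of $Q$ is reached within $K$ steps by remotest set control, within $mK$ steps by ART3, and within $m^2K(K+1)$ steps by ART3+.*

**Proof.** The first two statements follow from Lemma 8 and Theorem 9.

Consider one phase of ART3+. The list at the beginning of a pass takes at most $m$ nonempty values $S$. The passes that begin with a given $S$ are consecutive windows for the subsystem indexed by $S$. After $K$ of them that subsystem is satisfied, by Theorem 9, and one more pass empties the list. A phase therefore has at most $m^2(K+1)$ steps. Every phase is itself a window for the full system, so $K$ phases suffice. ■

We turn to the number of moves when nothing is assumed about the control.

**Lemma 11** *A run that uses only two one-sided constraints has at most $\pi\kappa+1$ moves.*

**Proof.** The two constraints alternate. Write their outward unit normals as $a_1,a_2$, with $\langle a_1,a_2\rangle=-\cos\theta$ and $0\le\theta\le\pi$. Put $d_t:=f_t(x_t)>0$. For $1\le t<T$, the two signed distances at $x_t$ are $d_t$ and $-d_{t-1}$.

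Suppose that $\theta\le1/\kappa$. Comparing the sum of these distances with its value at $z$ gives
$$d_t-d_{t-1}\le\langle a_1+a_2,x_t-z\rangle-2r\le\theta\kappa r-2r\le-r.$$
Since $d_0\le\kappa r$, we get $T\le\kappa+1$.

Otherwise use the recurrence $d_{t+1}=2\cos\theta\,d_t-d_{t-1}$. For $\theta=\pi$ it gives $T\le2$. For $1/\kappa<\theta<\pi$ its solutions are multiples of $\sin(t\theta+\varphi)$, and positivity forces $(T-1)\theta<\pi$. ■

**Theorem 12** *Assume Condition 6 and let all constraints be one-sided. Under any control, Algorithm 2 makes at most $3(2K)^{(m-1)/2}$ moves.*

**Proof.** Let $N_j$ be the supremum of the numbers of moves in runs that use at most $j$ constraints. Then $N_1\le1$ and $N_2\le\pi\kappa+1$.

Take a run for a subsystem of $j\ge3$ constraints, and apply Lemma 8 to this subsystem. Read backward, the same points form a run for the opposite half-spaces, and (3) still holds. So Lemma 8 applies to the reversed run as well.

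The common refinement of the two partitions of the moves has at most $2K-1$ intervals. Let $\{t,\dots,t'\}$ be one of them, with $t'>t$. One constraint is violated at $x_t,\dots,x_{t'}$, and one is strictly satisfied at $x_{t+1},\dots,x_{t'+1}$. These two constraints are different, and neither is used by the moves $t+1,\dots,t'-1$. Each interval thus contains at most $N_{j-2}+2$ moves, whence
$$N_j+2\le2K(N_{j-2}+2).$$
Finally, $N_1+2\le3$, and for $m\ge2$ we have $N_2+2\le\pi\kappa+3\le3\sqrt{2K}$. The result follows by induction. ■

**Remark 13** The velocities of a billiard particle in a polyhedral cone form a run. Uniform bounds for such runs go back to Sinai [17] and to Burago, Ferleger and Kononenko [4]. Theorem 12 allows every order of reflections.

Arbitrary orders arise for the pinned balls of Athreya, Burdzy and Duarte [1], whose collision bound depends on the positions of the balls. For $N$ unit balls with centers $c_j$, the constraints on the velocities are $\langle v_j-v_k,c_j-c_k\rangle\ge0$ for touching pairs. Let $z_j$ be the position of $c_j$ relative to one fixed center in its component of the contact graph. Then $\|z\|\le2N^{3/2}$ and $B(z,\sqrt2)$ is feasible. After scaling, Theorem 12 applies with $\kappa=3N^{3/2}$ and gives a bound depending on $N$ alone.

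For nonlinear constraints $Q_i=\{x\mid g_i(x)\le0\}$, consider the iteration
$$x^{t+1}=\begin{cases}x^t,&g_{i(t)}(x^t)\le0,\\[2pt] x^t-2\dfrac{g_{i(t)}(x^t)}{\|\nabla g_{i(t)}(x^t)\|^2}\nabla g_{i(t)}(x^t),&\text{otherwise.}\end{cases}\tag{7}$$
This is the step of [6, Algorithm 8] with relaxation parameter $2$ and no perturbation. Both choices are excluded there.

**Theorem 14** *Let the $g_i$ be convex and differentiable, with $g_i(z)\le-\hat\varepsilon<0$ for all $i$. Put $R:=\|x^0-z\|$. Suppose that on $B(z,R)$ the gradients are bounded by $G>0$ and are $M$-Lipschitz. Let $\kappa:=\max\{1,GR/\hat\varepsilon\}$. Under every repetitive control, (7) gives $x^{\tau_k}\in Q$ as soon as*
$$k\ge m+1+2\kappa^2\bigl[m\ln(4\kappa^2)+\ln(1+\kappa^3MR/G)\bigr].\tag{8}$$

**Proof.** Divide all functions by $G$, so that $G=1$. The Slater point ensures that gradients are nonzero at violated points. For a move from $x_t$ using constraint $i$, now put
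$$f_t(y):=g_i(x_t)+\langle\nabla g_i(x_t),y-x_t\rangle,\qquad s_t:=\frac{2g_i(x_t)}{\|\nabla g_i(x_t)\|^2}.$$
Then (2) holds with equality, and $f_t(z)\le-\hat\varepsilon$. As in Lemma 7, the iterates stay in $B(z,R)$, inequality (3) holds, and $\sum s_t\le\kappa R/2$. Also, $s_t$ is at least the length of the move and at least $2g_i(x_t)$.

Suppose that $x^{\tau_k}\notin Q$. Append one move at time $\tau_k$ and call the final point $y$. For $0\le j\le k$, let $\Lambda_j>0$ be the sum of the $s_t$ over the moves from time $\tau_j$ onward.

Step 1 of Lemma 8, together with $f_t\le g_i$, yields an index $i$ with $g_i(x^{\tau_j})\ge\Lambda_j/(2\kappa^2)$. For $j<k$, let $\lambda$ be the sum of the $s_t$ in window $j$ before $i$ is first treated. Either $\lambda\ge g_i(x^{\tau_j})$, or the treatment of $i$ contributes at least $2(g_i(x^{\tau_j})-\lambda)$. In both cases
$$\Lambda_{j+1}\le\bigl(1-1/(2\kappa^2)\bigr)\Lambda_j.\tag{9}$$

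Step 2 of Lemma 8 yields a move $u$, made from time $\tau_j$ onward, with $\Lambda_j/(2\kappa^2)\le-f_u(y)\le\Lambda_j$. If it uses constraint $i$, then
$$0\le g_i(y)-f_u(y)\le M\Lambda_j^2/2.$$
So if $2\kappa^2M\Lambda_j\le1$, then $\Lambda_j\in[h_i,4\kappa^2h_i]$, where $h_i:=-g_i(y)$. Otherwise $\Lambda_j\in[1/(2\kappa^2M),\kappa R/2]$.

By (9), an interval $[h,\beta h]$ with $h>0$ contains at most $1+2\kappa^2\ln\beta$ of the $\Lambda_j$. Hence $k+1$ is at most the right side of (8), a contradiction. ■

## 4 Sharpness of the bounds

All our examples use half-spaces. Since the iterates remain in $B(z,\kappa r)$, these can be replaced by sufficiently wide intervals without changing the iterates. We may also increase $m$ by adding constraints that hold throughout this ball.

The first example uses a chain of parallel mirrors to imitate an orthogonal projection.

**Theorem 15** *For $m\ge4$ and $\kappa\ge4$, there is a system of $m$ half-planes satisfying Condition 6 for which ART3 has not reached $Q$ after $k$ cycles whenever $k<(\lfloor m/2\rfloor-1)\kappa^2/32$.*

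**Proof.** Put $J:=\lfloor m/2\rfloor$, $\sin\theta:=2/\kappa$, $a_\pm:=(\pm\cos\theta,-\sin\theta)$ and $\phi_\pm(x):=\langle a_\pm,x\rangle$. List the constraints $\phi_+\le2^{-j}$ for $j=1,\dots,J$, followed by $\phi_-\le2^{-j}$ for $j=1,\dots,J$. Start at $x^0=(0,-\kappa/4)$, where $\phi_\pm=1/2$. Condition 6 holds with $z=-x^0$ and $r=1/2$.

Treating the constraint $\phi_+\le2^{-j}$ maps values of $\phi_+$ in $[0,2^{1-j}]$ into $[0,2^{-j}]$. So the first $J$ steps lower a value $\phi_+\in[0,1]$ by some $s\in[0,\phi_+]$. They raise $\phi_-$ by $s\cos2\theta$. The next $J$ steps act symmetrically.

By induction, both values stay nonnegative, and each half-cycle multiplies their sum by a factor in $[\cos2\theta,1]$. Now $\cos2\theta=1-8/\kappa^2\ge2^{-16/\kappa^2}$. After $k$ cycles the sum is therefore at least $2^{-32k/\kappa^2}$, whereas feasibility requires it to be at most $2^{1-J}$. ■

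The remaining examples use nearly parallel mirrors. Let $\delta>0$ be small and $\varepsilon:=\delta^2$. Consider an orthogonal sum $Ra\oplus R^2\oplus U$, where $a$ is a unit vector and $U$ is a Euclidean space. Write its points as
$$x=\delta v\,a+w+\varepsilon y,\qquad v\in R,\quad w=(w_1,w_2)\in R^2,\quad y\in U.$$
A triple $(\sigma,b,\zeta)\in\{\pm1\}\times R^2\times U$ denotes the half-space $\langle\nu,x\rangle\le0$ with $\nu=\sigma a-\delta b-\delta\zeta$. We have $\langle\nu,x\rangle=\delta g$, where
$$g=\sigma v-\langle b,w\rangle-\varepsilon\langle\zeta,y\rangle.$$
The reflection in its boundary is
$$v\mapsto v-\sigma\gamma g,\qquad w\mapsto w+\varepsilon\gamma g\,b,\qquad y\mapsto y+\gamma g\,\zeta,\qquad \gamma:=\frac{2}{1+\varepsilon\|b\|^2+\varepsilon\|\zeta\|^2}.\tag{10}$$
This linear map is a move exactly when $g>0$.

Below, $c$ denotes positive absolute constants. The constants in $O(\cdot)$ are also absolute, and for linear maps this notation refers to the operator norm.

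**Lemma 16** *For all small $\delta$ there are three half-spaces in $R^3$, with boundaries through the origin, and points $z,p$ with $\|z\|\le5$ and $\|p\|\le4$, such that $B(z,\delta)$ is feasible and the first $\lfloor c\delta^{-2}\rfloor$ cyclic steps from $p$ are all moves.*

**Proof.** Take $U=\{0\}$ and the triples $(-1,-e_1,0)$, $(1,e_2,0)$ and $(1,0,0)$. Their values of $g$ are $w_1-v$, $v-w_2$ and $v$. All three equal $-2$ at the point $z$ given by $v=-2$, $w=(-4,0)$. Hence $B(z,\delta)$ is feasible.

In the coordinates $(v,w)$, the product of the three reflections is $T_\varepsilon=T_0+O(\varepsilon)$, where
$$T_0(v,w)=(2w_1-2w_2-v,\;w).$$
Let $p$ be given by $v=-1$, $w=(2,3)$. It is fixed by $T_0$, and for $\varepsilon=0$ the successive values of $g$ are $3,2,1$.

Since $T_0$ is an involution, it is an isometry for some norm. Hence $T_\varepsilon^k=T_0^k+O(k\varepsilon)$ for $k\varepsilon\le1$. The three values of $g$ therefore stay positive during $\lfloor c/\varepsilon\rfloor$ cycles. ■

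We now show that two additional mirrors can restart a given run about $\delta^{-2}$ times, while changing the Slater ratio by only a bounded factor.

**Theorem 17** *For each $m\ge2$ there is $c_m>0$ with the following property. For all sufficiently large $\kappa$, there are $m$ half-spaces in $R^m$ satisfying Condition 6 and a repetitive control for which Algorithm 2 makes at least $c_m\kappa^{m-1}$ moves.*

**Proof.** We prove the following statement for every $m\ge1$. For all small $\delta$ there are $m$ half-spaces in $R^m$ with boundaries through the origin, an outward unit normal $a$ of one of them, a point $z$, and a run of $N$ moves from $p$ to $q$, such that

- (a) $N+1\ge c_m'\delta^{1-m}$;
- (b) $B(z,\delta)$ is feasible, $\|z\|\le C_m$ and $|\langle a,z\rangle|\le2\delta$;
- (c) $\|p\|=\|q\|\le5$, and $\langle a,p\rangle,\langle a,q\rangle\in[\delta,3\delta]$.

Here $c_m',C_m>0$ depend only on $m$. The theorem follows by taking $\delta=(C_m+5)/\kappa$ and continuing the run with cyclic control.

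For $m=1$, take $a=1$, $z=-\delta$ and the empty run $p=q=\delta$.

For $m=2$, take the normals $a=(1,0)$ and $-(\cos\delta,\sin\delta)$, with $z=(-\delta,3)$ and $p=(2\delta,0)$. Each pair of reflections is a rotation through $2\delta$. Move number $t$ meets the violation $2\delta\cos(t\delta)$. Thus $\lfloor1/(4\delta)\rfloor$ pairs give (a)–(c).

We pass from $m$ to $m+2$.

*Step 1: where the old run can be restarted.* Let $\eta>0$ be a small absolute constant, fixed in Step 3. Apply the induction hypothesis with $\delta/\eta$ in place of $\delta$. Write the old space as $Ra\oplus U$ and adjoin $R^2$. With $P_U$ the orthogonal projection onto $U$, put
$$\hat p:=\frac{\delta P_Up}{\langle a,p\rangle},\qquad\hat q:=\frac{\delta P_Uq}{\langle a,q\rangle},\qquad\rho:=\frac{\langle a,q\rangle}{\langle a,p\rangle}.$$
Then $\|\hat p\|,\|\hat q\|\le5\eta$ and $1/3\le\rho\le3$.

For $\alpha>0$, the point $(v,w,y)=(\varepsilon\alpha,w,\alpha\hat p)$ projects onto a positive multiple of $p$ in the old space. By homogeneity, the old $N$ moves can be made from it, with the result
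$$(\varepsilon\alpha,\,w,\,\alpha\hat p)\longmapsto(\varepsilon\rho\alpha,\,w,\,\rho\alpha\hat q).\tag{11}$$

*Step 2: five reflections.* Add the half-spaces $A=(-1,-e_1,\zeta_A)$ and $B=(1,e_2,\zeta_B)$. The old half-space with normal $a$ is $C=(1,0,0)$. Let $\ell$ be a linear functional on $R^2$, and assume
$$\|\ell\|\le6,\qquad\|\zeta_A\|,\|\zeta_B\|\le30\eta.\tag{12}$$
Apply the maps (10) for $A,B,C,A,B$, in this order, to
$$X(w):=\bigl(\varepsilon\ell(w),\,w,\,\ell(w)\hat q\bigr).$$
Up to $O(\varepsilon)$, the five values of $g$ are
$$w_1,\qquad2w_1-w_2,\qquad2w_2-2w_1,\qquad2w_2-w_1,\qquad w_2.\tag{13}$$

We need the final value of $v$ to one more order. When $\ell=0$ and $\zeta_A=\zeta_B=0$, formula (10) gives the following successive values of $v$, up to $O(\varepsilon^2)$:
$$\begin{aligned}
A:&\quad2w_1-2\varepsilon w_1,\\
B:&\quad2(w_2-w_1)+\varepsilon(6w_1-2w_2),\\
C:&\quad2(w_1-w_2)-\varepsilon(6w_1-2w_2),\\
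A:&\quad2w_2+\varepsilon(4w_1-6w_2),\\
B:&\quad4\varepsilon(w_1+w_2).
\end{aligned}$$
An initial value $v=\varepsilon\ell(w)$ adds $-\varepsilon\ell(w)+O(\varepsilon^2)$ to the last line. The vectors $\zeta_A,\zeta_B$ affect $v$ and $w$ only through $\varepsilon\|\zeta\|^2$ and $\varepsilon\langle\zeta,y\rangle$. These terms are $O(\varepsilon\eta^2)$, because $y=O(\eta)$ throughout.

Consequently the image of $X(w)$ is
$$\bigl(\varepsilon\ell^+(w),\ Sw,\ \ell(w)\hat q+\mu_A(w)\zeta_A+\mu_B(w)\zeta_B\bigr),$$
where $\ell^+,S,\mu_A,\mu_B$ are linear in $w$ and continuous in $(\ell,\zeta_A,\zeta_B)$. With $\ell_0(w):=4(w_1+w_2)$, they satisfy
$$\ell^+=\ell_0-\ell+O(\eta^2+\varepsilon),\quad S=I+O(\varepsilon),\quad\mu_A=4w_2+O(\varepsilon),\quad\mu_B=4w_1+O(\varepsilon).\tag{14}$$

*Step 3: exact return.* We choose the parameters so that, for all $w$,
$$\mu_A(w)\zeta_A+\mu_B(w)\zeta_B=\ell^+(w)\hat p-\ell(w)\hat q,\qquad\rho\,\ell^+(w)=\ell(Sw).\tag{15}$$

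Given parameters satisfying (12), define new ones by
$$\tilde\ell:=\ell+\frac{\rho\ell^+-\ell\circ S}{1+\rho},\qquad\mu_A(w)\tilde\zeta_A+\mu_B(w)\tilde\zeta_B=\ell^+(w)\hat p-\ell(w)\hat q\quad\text{for all }w.$$
By (14),
$$\tilde\ell=\frac{\rho}{1+\rho}\,\ell_0+O(\eta^2+\varepsilon).$$
For small $\eta$ and $\varepsilon$, this gives $\|\tilde\ell\|\le6$. Also $\|\ell^+\|\le12$, and the map $(\mu_A,\mu_B):R^2\to R^2$ has an inverse of norm at most $1/3$. So $\tilde\zeta_A,\tilde\zeta_B$ are uniquely defined, with norms at most $(12+6)\cdot5\eta/3=30\eta$.

We have a continuous self-map of the compact convex set (12). Brouwer's theorem gives a fixed point, and it satisfies (15). At this point
$$\ell^+=\frac{\ell_0}{1+\rho}+O(\eta^2+\varepsilon).$$
Fix $\eta$ small enough for the estimates above, and so that for small $\varepsilon$ the functional $\ell^+$ is positive on the disc $D:=\{w\mid\|w-(2,3)\|\le1/10\}$.

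*Step 4: the new run.* On $D$, all the values (13) exceed $1/2$. For small $\varepsilon$ and $w\in D$, the five reflections from $X(w)$ are therefore moves. By (15) they end at $(\varepsilon\ell^+(w),Sw,\ell^+(w)\hat p)$. By (11) and (15), the old run then leads to $X(Sw)$.

Start with $w=(2,3)$. Since $S=I+O(\varepsilon)$, this block of $N+5$ moves can be repeated $\lfloor c/\varepsilon\rfloor$ times with $w$ remaining in $D$. This proves (a) for $m+2$.

Take the unit normal of $A$ as the new distinguished normal. At $X(w)$, $w\in D$, its inner product with the point is $\delta(w_1+O(\varepsilon))$, and $\|X(w)\|\le5$. This proves (c).

Finally, replace $z$ by $z+\xi$, with $\xi\in R^2$. The old constraints are unaffected. The normals $\nu_A,\nu_B$ of the new ones satisfy
$$\langle\nu_A,z+\xi\rangle=-\langle a,z\rangle+\delta\xi_1-\delta\langle\zeta_A,z\rangle,\qquad\langle\nu_B,z+\xi\rangle=\langle a,z\rangle-\delta\xi_2-\delta\langle\zeta_B,z\rangle.$$
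Choose $\xi$ to make both equal to $-2\delta$. As $|\langle a,z\rangle|\le2\delta/\eta$, the norm of $\xi$ is bounded in terms of $m$ alone. Since $1\le\|\nu_A\|,\|\nu_B\|\le2$, property (b) follows. ■

## 5 Return to the algorithmic problem

The motivation given in [6, Section 4] is the experimental advantage of ART3+ over ART3, and its extension to other algorithms in [8]. We first show that this advantage can be as large as Corollary 10 permits for fixed $m$, up to the logarithm.

**Proposition 18** *For all large $\kappa$, there are six half-spaces in $R^5$ satisfying Condition 6 on which ART3+ makes four moves and ART3 makes at least $c\kappa^2$ moves.*

**Proof.** Use coordinates $(\xi,y)\in R^2\times R^3$ and start at $\xi=(-4,-2)$, $y=0$. The first three constraints are
$$\xi_2+y_1\ge-3,\qquad\xi_2\ge0,\qquad\xi_2\le\xi_1.$$
The last three involve only $y$. Take the system of Lemma 16, rotate it together with $p$ and $z$ so that $z=-\|z\|e_1$, and translate the half-spaces by $e_1-\delta p/40$. They then contain $B(0,\delta/10)$. So the ball of radius $\delta/10$ about $\xi=(4,2)$, $y=0$ is feasible, and Condition 6 holds with $\kappa=90/\delta$.

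The first pass of either algorithm ends at $\xi=(2,-4)$, $y=0$. ART3+ keeps only the second and third constraints, and two more moves take it to the feasible point $\xi=(4,2)$, $y=0$.

ART3 instead reflects in the first constraint, and its next two moves give $\xi=(3,2)$, $y=e_1$. The last three constraints now produce a scaled copy of the run in Lemma 16. During that run $\|y-e_1\|\le\delta/5$, so the first three constraints stay satisfied. ■

In the worst case the comparison is reversed. The control of ART3+ can be made to repeat a long run in each of about $\kappa^2$ phases.

**Theorem 19** *For all large $\kappa$, there are seven half-spaces in $R^6$ satisfying Condition 6 on which ART3+ makes at least $c\kappa^4$ moves. On the same system, ART3 needs only $O(\kappa^2\log\kappa)$ steps.*

**Proof.** The last assertion is Corollary 10.

Let $U=R^3$ carry the three constraints and the points $p,z$ of Lemma 16. Call these constraints *inner*. The first ART3+ phase for the inner system, started at $p$, makes at least $\lfloor c/\varepsilon\rfloor$ moves. It is finite by Corollary 10, and it ends at a point $q$ with $\|q\|=\|p\|\le4$.

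In $Ra\oplus R^2\oplus U$, list the following four constraints before the inner ones:
$$D_1=(1,(1,1),\zeta_1),\quad D_2=(1,(-9,1),\zeta_2),\quad D_3=(-1,(0,1),0),\quad D_4=(1,(4,1),0).$$
The vectors $\zeta_1,\zeta_2$, of norm at most $2$, will be chosen below. With $e_2\in R^2$, each of the four normals $\nu$ satisfies $\langle\nu,z+12e_2\rangle\le-2\delta$. Hence $B(z+12e_2,\delta)$ is feasible for small $\delta$.

*Step 1: the limiting phase.* For $\varepsilon=0$ and $w=(1,0)$, the four constraints read $v\le1$, $v\le-9$, $v\ge0$ and $v\le4$. Started at $v=2$, an ART3+ phase acts on them as follows.

| Pass | Moves | Values of $v$ | Deleted |
|---|---|---|---|
| 1 | $D_1,D_2,D_3,D_4$ | $0,\,-18,\,18,\,-10$ | none |
| 2 | $D_3,D_4$ | $10,\,-2$ | $D_1,D_2$ |
| 3 | $D_3$ | $2$ | $D_4$ |
| 4 | none | $2$ | $D_3$ |

Every test is strict. The pattern therefore persists when $(v,w)$ lies in a fixed neighborhood of $(2,(1,0))$, $y$ stays bounded, and $\varepsilon$ is small.

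*Step 2: exact return.* Let $\ell_0(w):=2w_1-5w_2$, and let $\ell$ be a linear functional with $\|\ell-\ell_0\|\le1$. Apply the seven reflections in the table to
$$X(w):=\bigl(\ell(w),\,w,\,w_1q\bigr).$$
By (10), the result is
$$\bigl(\ell^+(w),\ Sw,\ w_1q+\mu_1(w)\zeta_1+\mu_2(w)\zeta_2\bigr),$$
where all maps are linear in $w$ and, up to $O(\varepsilon)$,
$$\ell^+=2\ell_0-\ell,\qquad S=I,\qquad\mu_1=2(\ell-w_1-w_2),\qquad\mu_2=2(11w_1+w_2-\ell).$$
For $\ell=\ell_0$ and $\varepsilon=0$, the matrix of $(\mu_1,\mu_2)$ has rows $(2,-12)$ and $(18,12)$, and its least singular value exceeds $10$. For $\|\ell-\ell_0\|\le1$ and small $\varepsilon$, the least singular value still exceeds $7$.

Define $\tilde\ell:=\ell+(\ell^+-\ell\circ S)/2$, and define $\tilde\zeta_1,\tilde\zeta_2$ by
$$\mu_1(w)\tilde\zeta_1+\mu_2(w)\tilde\zeta_2=(Sw)_1\,p-w_1q\qquad\text{for all }w.$$
Then $\tilde\ell=\ell_0+O(\varepsilon)$ and $\|\tilde\zeta_j\|\le2$. Brouwer's theorem gives a fixed point $(\ell,\zeta_1,\zeta_2)$. For this choice, $\ell=\ell_0+O(\varepsilon)$, and the seven reflections take $X(w)$ to
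$$\bigl(\ell(Sw),\ Sw,\ (Sw)_1\,p\bigr).$$

*Step 3: the actual phases.* Start a phase for all seven constraints at $X(w)$, with $w$ near $(1,0)$. The first two moves use $D_1$ and $D_2$. They already set $y=(Sw)_1p$, because $D_3$ and $D_4$ do not change $y$.

The inner constraints read and change only $y$, and they preserve its norm. The constraints $D_3,D_4$ read and change only $(v,w)$. By Step 1, $D_1$ and $D_2$ are deleted in the second pass. Thus the remaining moves of the table and the inner phase proceed independently.

Since $(Sw)_1>0$, the inner phase makes at least $\lfloor c/\varepsilon\rfloor$ moves and ends at $y=(Sw)_1q$. The whole phase therefore ends at $X(Sw)$.

Start at $X(1,0)$, which has bounded norm. As $S=I+O(\varepsilon)$, the argument applies to $\lfloor c/\varepsilon\rfloor$ consecutive phases. They contain at least $c\delta^{-4}$ moves in total, and Condition 6 holds with $\kappa$ equal to an absolute constant divided by $\delta$. ■

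Theorem 9 also shows how to avoid this loss. If the list is refilled after at most $Cm$ steps, for a fixed $C\ge1$, a solution is reached within $CmK$ steps. This restores the worst-case order of the bound for ART3 while still allowing satisfied constraints to be skipped.

We have not determined whether the logarithmic factors are necessary. The exact exponent $m-1$ for unrestricted controls is proved here for one-sided inequalities only.
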